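# Lossless Swap Rounding and the Limits of Symmetric Exchange in Matroids

Claude

*Autonomous unpublished manuscript*

***Abstract*—The swap rounding scheme of Chekuri, Vondrák and Zenklusen merges two bases of a matroid into one random base with prescribed expectations and dimension-free Chernoff bounds. Each step uses an exchange that is valid for both bases, yet the elements left out of the result need not form a base. We ask whether the merge can be made *lossless*, so that the output and the remaining elements are both bases.**

**We show that this is incompatible with dimension-free concentration. There are binary matroids of rank $r$, with two bases and very unequal weights, in which every lossless merge leaves a fixed set empty with probability at least $1/2$, although its expected count is $\Omega(\log r/\log\log r)$. This persists if expectations may be off by a constant factor.**

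**The bound is tight up to a factor $O((\log\log r)^2)$. For each fixed $\delta>0$, any two bases with any weights have a lossless merge that preserves expectations within $1\pm\delta$ and satisfies Chernoff bounds for relative deviation $\delta$, with a loss of $O(\log r\log\log r)$ in the exponent. For spanning trees the loss is a constant. With exact expectations, we bound variances within a polylogarithmic factor. For three spanning trees merged cyclically with exact expectations, no concentration is possible.**

## I. Introduction

Dependent rounding turns a fractional solution into a random integral one that satisfies hard constraints and still behaves much like an independent sample. For matroids, Chekuri, Vondrák and Zenklusen [4] achieve this by repeating one operation. Their procedure **MergeBases** takes bases $B_1,B_2$ with weights $1-t$ and $t$. It returns a random base with expectation $(1-t)\mathbf 1_{B_1}+t\mathbf 1_{B_2}$, and linear functions of this base obey Chernoff bounds that do not depend on the size of the matroid.

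The procedure rests on *symmetric* exchange. It finds $i\in B_1$ and $j\in B_2$ such that $B_1-i+j$ and $B_2-j+i$ are both bases. It then keeps one of $i,j$ and discards the other, and nothing is guaranteed about the discarded elements. They matter if, for instance, the bases are two disjoint spanning trees that are both in use, or the bundles of two agents.

Since each exchange is valid on both sides, one may hope to arrange that the discarded elements form a second base. We call such a merge *lossless*. For strongly base orderable matroids this is easy: the two bases split into pairs that can be swapped independently (see [6]). The question is whether the guarantees of [4] survive in general.

**Our contribution.** We show that they do not, and we determine the loss at any fixed accuracy up to $\log\log$ factors.

- In some binary matroids of rank $r$, and for suitable weights, every lossless merge loses a factor $\Omega(\log r/\log\log r)$, both in the variance and in the Chernoff exponent. The bound applies to all distributions, however they are generated.
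- For all matroids and weights, a loss of $O(\log r\log\log r)$ in the exponent suffices, if we allow a fixed relative error in the expectations and in the deviations.
- The loss becomes linear for three bases with exact expectations. It is also linear for two bases once the fractional point leaves the segment between them.

**Exchange properties.** A theme of [4] is that concentration comes from small exchanges. Our results show how small these can be when both bases must be kept. Every element lies in a symmetric exchange of size two, but the partners can be very scarce. In our example a vanishing fraction of the elements meets every symmetric exchange of size $o(\log r/\log\log r)$. These elements cannot serve as partners for all the others, which must therefore move in large groups. In the other direction, exchanges of size $O(\log r\log\log r)$ always cover the elements almost evenly.

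**Discussion of prior techniques.** A lossless merge is a rounding in the intersection of a matroid and its dual. For general intersections, [4] obtains concentration on sets of equivalent elements. The sequel [5] obtains it for all linear functions after scaling the point down by a constant factor. In our setting this gives an independent set with a spanning complement, but not a base.

Partitions into bases have been studied for one or two given linear functions. Akrami, Raj and Végh [1] split any one set evenly, and any two disjoint sets almost evenly. Bérczi, Liu, Reis and Tarnawski [2] match any one nonnegative weight function at any fractional point, up to half the largest weight. Oki and Schwarcz [10] prove new multiple exchange theorems. They also derive a relaxed form of base orderability from a theorem of Greene [8], and they discuss Larson's recent counterexample to White's conjecture. These results do not address concentration for all linear functions at once, and we know of no earlier unbounded lower bound for it.

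Our example is built from a matrix $A$ whose digraph has large girth while $I-A$ has small rank. Gadouleau and Riis [7] studied such digraphs in network coding, using cyclic codes and products of cycles. We use their product construction over general fields. Over $\mathbb F_2$ we obtain a better bound from the trace function. The upper bound combines Greene's theorem with Seymour's bound on feedback vertex sets [12].

**Organization.** Section I-A gives definitions. Section II states the results, and Section III their consequences for exchange properties. Section IV proves the lower bound and Section V the upper bound. Section VI contains the remaining proofs.

### A. Preliminaries

**Splits and exchanges.** We may contract $B_1\cap B_2$ and delete the elements outside $B_1\cup B_2$. So throughout, the matroid has rank $r$ and its ground set $N$ is the disjoint union of the bases $B_1,B_2$, except in Theorem II.4.

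A *split* is a base $B$ whose complement $\bar B$ is also a base. A set $S\subseteq N$ is an *exchange* for $B$ if $B\triangle S$ is a split. An exchange has equally many elements in $B$ and in $\bar B$. For $a\in\mathbb R^N$ we write $a(S)=\sum_{e\in S}a_e$.

**Definition I.1.** *A lossless merge with weight $t$ is a random exchange $R$ for $B_1$ with $\Pr[e\in R]=t$ for all $e\in N$. Its outputs are the bases $B_1'=B_1\triangle R$ and $B_2'=B_2\triangle R$. A $\delta$-accurate lossless merge is only required to satisfy $|\Pr[e\in R]-t|\le\delta t$.*

In the exact case, $B_1'$ has the same expectation as the output of **MergeBases**. By symmetry we assume $0<t\le1/2$.

**Two known results.** The first is the unique matching lemma [11, Theorem 39.13].

**Lemma I.2.** *Let $B$ be a base, $U\subseteq B$ and $V\subseteq N\setminus B$. Join $i\in U$ to $j\in V$ if $B-i+j$ is a base. If this bipartite graph has exactly one perfect matching, then $(B\setminus U)\cup V$ is a base.*

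**Theorem I.3** (Seymour [12]). *There is a constant $c\ge1$ with the following property. Let a digraph have at most $n$ vertices, where $n\ge16$. Let $y\ge0$ be vertex weights of total $y^*$ that give every directed cycle weight at least $1$. Then some set of at most $c\,y^*\ln n\ln\ln n$ vertices meets every directed cycle.*

We put $\Lambda=2$ if the matroid is graphic. Otherwise we put $\Lambda=c\ln n\ln\ln n$ with $n=\max\{2r,16\}$, so that $\Lambda=O(\log r\log\log r)$.

## II. Our Results

**The lower bound.** Our main result is the following example.

**Theorem II.1.** *For every integer $m\ge2$ there are a binary matroid of rank $r\le2(4m)^m$, a split $B_1$, and a set $Q\subseteq B_2$ with $|Q|\ge2m$, such that the following holds. Let $0<\mu\le m$ and $t=\mu/|Q|$. Let $R$ be a random exchange for $B_1$, and let $Z=|B_1'\cap Q|$.*

- *If $\Pr[e\in R]\le\gamma t$ for all $e$, then $\Pr[Z=0]\ge1-2\gamma\mu/m$.*
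- *If $R$ is a lossless merge with weight $t$ and $\mu\le m/4$, then $\mathbf E[Z]=\mu$ and $\mathbf{Var}[Z]\ge m\mu/4$.*

*The same holds for matroids representable over any given field, with $r\le m^{O(m\log m)}$.*

Thus $m=\Omega(\log r/\log\log r)$ in the binary case, and $m=\Omega(\log r/(\log\log r)^2)$ over every field. For $\mu=m/4$, a lossless merge misses $Q$ with probability at least $1/2$. The output of **MergeBases** misses $Q$ with probability at most $e^{-m/4}$, by negative correlation.

**The upper bound.** The next theorem shows that the example is close to the worst possible.

**Theorem II.2.** *For every matroid, every split $B_1$ and every $t\in(0,1/2]$, the following hold.*

1. *There is a lossless merge with weight $t$ such that, for all $a\in\mathbb R^N$,*
$$\mathbf{Var}[a(R)]\le 2\Lambda(1+\ln 2r)\,t(1-t)\|a\|_2^2 .$$
2. *Let $\delta\in(0,1]$, $L=4\Lambda/\delta$ and $K=\min\{L,\,2\Lambda(1+\ln L)\}$. There is a $\delta$-accurate lossless merge with weight $t$ such that, for all $a\in[-1,1]^N$ and $\mu\ge t\|a\|_1$,*
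$$\Pr\big[\,|a(R)-t\,a(N)|\ge\delta\mu\,\big]\le 2e^{-\delta^2\mu/(16K)} .$$

These bounds pass to both outputs. For $a\in[0,1]^N$ we have
$$a(B_1')=a(B_1)-a(R\cap B_1)+a(R\cap B_2),$$
and the target value $\mu=(1-t)a(B_1)+t\,a(B_2)$ is at least $t\|a\|_1$. The case of $B_2'$ is symmetric. For spanning trees, part 2 gives $K=O(\log(2/\delta))$, which is dimension-free.

**Corollary II.3.** *Fix $\delta\in(0,1]$. Let $K_\delta(r)$ be the infimum of the numbers $K$ with the following property. Every split in a matroid of rank at most $r$ has, for every $t\in(0,1/2]$, a $\delta$-accurate lossless merge such that*
$$\Pr\big[\,|a(R)-\mu|\ge\delta\mu\,\big]\le2e^{-\delta^2\mu/K}\qquad\text{for all }a\in[0,1]^N,\ \mu=t\,a(N).$$
*Then, with constants depending on $\delta$,*
$$\Omega\!\left(\frac{\log r}{\log\log r}\right)\le K_\delta(r)\le O(\log r\log\log r).$$

**Beyond two bases.** Theorem II.2 concerns two bases and a point on the segment between them. Two small examples show that these restrictions cannot simply be dropped, even for spanning trees.

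**Theorem II.4.** *For every $n\ge2$ there is a multigraph on $n+1$ vertices, formed by three disjoint spanning trees $B_1,B_2,B_3$, with the following property. Let $0<t<1$. Let $B_1',B_2',B_3'$ be a random partition of the edges into spanning trees with*
$$\mathbf E[\mathbf 1_{B_j'}]=(1-t)\mathbf 1_{B_j}+t\mathbf 1_{B_{j+1}}\qquad(\text{indices modulo }3).$$
*Then $(B_1',B_2',B_3')$ is almost surely either $(B_1,B_2,B_3)$ or $(B_2,B_3,B_1)$.*

**Theorem II.5.** *Consider the wheel with $n$ spokes, where $n\ge4$ is even, and let $0<\rho\le1$. There are a convex combination $x$ of splits with $\|x-\frac12\mathbf 1\|_\infty=\rho/2$, and vectors $a,b\in\{-1,0,1\}^N$, such that every split $B$ satisfies*
$$\max\{|a(B)-a\cdot x|,\ |b(B)-b\cdot x|\}\ge\rho n/4 .$$

**What remains open.** The lower bound uses very unequal weights, with $t=O(m/r)$. We do not know whether a dimension-free bound holds for $t=1/2$. For exact expectations we prove only a variance bound, and its optimal loss lies between $\Omega(\log r/\log\log r)$ and $O(\log^2r\log\log r)$. Theorem II.2 asserts existence, and we make no claim about running time.

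## III. Applications

**Greene's theorem has no bounded version.** Greene [8] proved that any set of more than $r$ elements of $N$ contains a nonempty exchange. The exchange may have to be large, even when the set contains almost all of $N$.

**Corollary III.1.** *In the matroids of Theorem II.1, there is a set of at least $(1-\frac1{2m})|N|$ elements in which every nonempty exchange for $B_1$ has size at least $2m$. Moreover, $B_1$ has at most $2r/m$ pairwise disjoint nonempty exchanges.*

**Fractional base orderability.** In a base orderable matroid, $N$ can be partitioned into exchanges of size two. Relax this as follows. Call a split *fractionally $L$-orderable* if its exchanges of size at most $L$ can be given nonnegative weights so that every element receives total weight between $1/2$ and $1$. No constant $L$ works for all matroids.

**Corollary III.2.** *The least $L$ such that every split in a matroid of rank at most $r$ is fractionally $L$-orderable is $\Omega(\log r/\log\log r)$ and $O(\log r\log\log r)$. For graphic matroids, $L=8$ suffices.*

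## IV. The lower bound for lossless merging

The *digraph* of a square matrix $A$ has an arc $(u,v)$ whenever $A_{uv}\ne0$. Loops count as cycles of length one. We call an $n\times n$ matrix *$m$-good* if its digraph has no directed cycle of length less than $m$, and
$$1\le\operatorname{rank}(I-A)\le \frac{n}{2m}.$$

**Lemma IV.1.** *Let $m\ge2$. There is an $m$-good matrix over $\mathbb F_2$ with $n<(4m)^m$. Over every field there is one with $n=m^{\lceil m\ln2m\rceil}$.*

*Proof:* Choose $q=2^j$ with $2m\le q<4m$, and put $n=q^m-1$. Let $\sigma$ be the cyclic shift matrix on $\mathbb Z_n$, with $\sigma_{u,u+1}=1$. Over $\mathbb F_2$ define
$$g(z)=\prod_{i=0}^{j-1}\ \sum_{k=0}^{m-1}z^{2^iq^k},\qquad A=g(\sigma).$$

We first compute the rank. Over $\mathbb F_{q^m}$ the matrix $\sigma$ is diagonalizable, and each nonzero field element $\alpha$ is an eigenvalue exactly once. The trace $\operatorname{Tr}(\alpha)=\sum_{k<m}\alpha^{q^k}$ is a surjective $\mathbb F_q$-linear map onto $\mathbb F_q$, and
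$$g(\alpha)=\prod_{i<j}\operatorname{Tr}(\alpha)^{2^i}=\operatorname{Tr}(\alpha)^{q-1}.$$
So $g(\alpha)=1$ unless $\operatorname{Tr}(\alpha)=0$, in which case $g(\alpha)=0$. Rank does not change under field extension. Hence $\operatorname{rank}(I-A)=q^{m-1}-1$, which lies between $1$ and $n/q\le n/(2m)$.

Next we bound the girth. Every exponent of $g$ is a sum of $j$ powers of two. A cycle of length $\ell$ therefore gives a sum of $j\ell$ powers of two that is divisible by $n=2^{jm}-1$. Reduce all exponents modulo $jm$, and repeatedly replace two equal terms $2^i$ by the single term $2^{(i+1)\bmod jm}$. This preserves the sum modulo $n$. It ends with a nonempty sum of distinct terms from $2^0,\dots,2^{jm-1}$. That sum lies in $[1,n]$, so it equals $n$ and has $jm$ terms. Hence $\ell\ge m$.

For a general field, let $\sigma$ be the cyclic shift on $\mathbb Z_m$, and let $d=\lceil m\ln2m\rceil$. Put $A=I-(I-\sigma)^{\otimes d}$, indexed by $\mathbb Z_m^d$. Then
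$$\operatorname{rank}(I-A)=(m-1)^d\le e^{-d/m}m^d\le m^d/(2m).$$
Every arc adds a nonzero vector from $\{0,1\}^d$. Along a cycle some coordinate increases, and it must increase at least $m$ times. ∎

We now turn an $m$-good matrix into a matroid. The small rank of $I-A$ lets us embed $I$ in a matrix and $A$ in its inverse, using few additional rows and columns.

**Lemma IV.2.** *Let $A$ be an $m$-good $n\times n$ matrix over a field $\mathbb F$. There are an $\mathbb F$-representable matroid of rank $r\le2n$, a split $B_1$, and sets $H\subseteq N$ and $Q=B_2\setminus H$, with $|Q|=n$ and $|H|\le n/m$, such that every nonempty exchange for $B_1$ that avoids $H$ contains at least $m$ elements of $Q$.*

*Proof:* Let $h=\operatorname{rank}(I-A)$. Write $I-A=XY$, where $X$ is $n\times h$ and $Y$ is $h\times n$. Multiplying out shows that the following matrices of order $r=n+h$ are inverse to each other:
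$$W=\begin{pmatrix}I&X\\ Y&YX-I\end{pmatrix},\qquad W^{-1}=\begin{pmatrix}A&X\\ Y&-I\end{pmatrix}.$$
Take the column matroid of $[\,I\mid W\,]$. Let $B_1$ be the columns of $I$ and $B_2$ the columns of $W$, each indexed by $1,\dots,r$. Let $H$ consist of the last $h$ elements of each base. Then $|H|=2h\le n/m$.

Consider an exchange made of the elements of $B_1$ with indices in $U$ and the elements of $B_2$ with indices in $V$. Since $B_1'$ is a base, the submatrix $W[U,V]$ is nonsingular. The matrix $[\,W^{-1}\mid I\,]$ represents the same matroid. Since $B_2'$ is a base, $W^{-1}[V,U]$ is nonsingular as well.

Suppose the exchange is nonempty and avoids $H$. Then $W[U,V]=I[U,V]$, which forces $U=V$. So $A[V,V]$ is nonsingular. A nonzero term of its determinant yields a directed cycle inside $V$, and therefore $|V|\ge m$. ∎

*Proof of Theorem II.1:* Apply Lemma IV.2 to the matrices of Lemma IV.1. Note that $|Q|=n\ge2mh\ge2m$, and that $Z=|R\cap Q|$. If $Z>0$, then $R$ meets $H$ or $Z\ge m$. The union bound and Markov's inequality give
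$$\Pr[Z>0]\le\gamma t|H|+\frac{\gamma tn}{m}\le\frac{2\gamma\mu}{m}.$$
For a lossless merge we have $\gamma=1$ and $\mathbf E[Z]=\mu$. By Cauchy–Schwarz,
$$\mu^2\le\Pr[Z>0]\,\mathbf E[Z^2]\le\frac{2\mu}m\,\mathbf E[Z^2].$$
Hence $\mathbf{Var}[Z]\ge\mu(m/2-\mu)$, which is at least $m\mu/4$ when $\mu\le m/4$. ∎

The variance bound is not confined to small counts. Keep $m$ and $t$ fixed, with $\mu=m/4$, and take the direct sum of $k$ copies of the matroid. A lossless merge induces one in each copy, with counts $Z_1,\dots,Z_k$. For a uniformly random $J\subseteq[k]$,
$$\mathbf E_J\,\mathbf{Var}\Big[\sum_{i\in J}Z_i\Big]=\frac14\sum_i\mathbf{Var}[Z_i]+\frac14\mathbf{Var}\Big[\sum_iZ_i\Big]\ge\frac m{16}\,k\mu .$$
Under independent rounding, each of these sums has variance at most $k\mu$.

## V. Lossless merging for all matroids

### A. Covering by small exchanges

The *exchange digraph* of a split $B$ has vertex set $N$. For $i\in B$ and $j\in\bar B$, it has the arc $(i,j)$ if $B-i+j$ is a base, and the arc $(j,i)$ if $\bar B-j+i$ is a base. The first lemma is a form of the theorems of Greene [8] and Kung [9]. We include the short proof.

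**Lemma V.1.** *If $N\setminus P$ is not spanning, then $P$ contains a directed cycle. If $P$ contains a directed cycle, then it contains a nonempty exchange.*

*Proof:* Let $F\ne N$ be the span of $N\setminus P$. An element $j\in\bar B\setminus F$ is spanned by the elements $i\in B$ for which $B-i+j$ is a base. One of these must lie outside $F$. The same holds with $B$ and $\bar B$ interchanged. So every vertex of $N\setminus F\subseteq P$ has an in-neighbor in $N\setminus F$, and this set contains a cycle.

A shortest directed cycle in $P$ has no further arcs among its vertices. Lemma I.2 then applies to both $B$ and $\bar B$, so its vertex set is an exchange. ∎

**Lemma V.2.** *Let $P\subseteq N$ and $y\in\mathbb R_+^P$. If $y(S)\ge1$ for every nonempty exchange $S\subseteq P$, then $|P|-r\le\Lambda\,y(P)$.*

*Proof:* By Lemma V.1, every directed cycle in $P$ has weight at least $1$. For the general value of $\Lambda$, Theorem I.3 lets us delete at most $\Lambda y(P)$ elements of $P$ so that no cycle remains. The complement of the remaining set is spanning, again by Lemma V.1. So the remaining set has at most $r$ elements.

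In the graphic case we may take the graph to be connected, with $r+1$ vertices. Suppose $s=|P|-r>0$. The $r-s$ edges of $N\setminus P$ leave at least $s+1$ components. The cut around each component lies in $P$, and it contains a nonempty exchange by Lemma V.1. Each edge is in at most two of these cuts. Hence $s+1\le2y(P)$. ∎

The next lemma replaces the pairing of a base orderable matroid.

**Lemma V.3.** *Suppose that either $\eta=0$ and $L=2r$, or $0<\eta\le1$ and $L=2\Lambda/\eta$. Put $K=\min\{L,\,2\Lambda(1+\ln L)\}$. For every split $B$ there are weights $\lambda_S\ge0$ on its nonempty exchanges of size at most $L$ such that*
$$1-\eta\le\sum_{S\ni e}\lambda_S\le1\quad(e\in N),\qquad\sum_S\lambda_S\,a(S)^2\le K\|a\|_2^2\quad(a\in\mathbb R^N).$$

*Proof:* The first condition implies the second with $L$ in place of $K$, because $a(S)^2\le L\sum_{e\in S}a_e^2$. So it suffices to treat $K=2\Lambda(1+\ln L)$. Call a nonempty exchange *short* if its size is at most $L$, and *long* otherwise.

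Consider the convex cone of all pairs
$$\Big(\sum_S\lambda_S\mathbf 1_S,\ \sum_S\lambda_S\mathbf 1_S\mathbf 1_S^{\top}+\Gamma\Big),$$
where $\lambda\ge0$ is supported on short exchanges and $\Gamma$ is positive semidefinite. The cone is closed, since a bound on the first component bounds $\lambda$. We must show that it meets the compact convex set $[1-\eta,1]^N\times\{KI\}$.

Suppose it does not. Separation gives $w\in\mathbb R^N$ and a positive semidefinite matrix $G$, with diagonal entries $g_e$, such that
$$w(S)\le\mathbf 1_S^\top G\mathbf 1_S\le\Big(\sum_{e\in S}\sqrt{g_e}\Big)^2\quad\text{for every short }S,\tag{1}$$
$$w(N)>\eta\,w^+(N)+K\,g(N).\tag{2}$$
Here $w^+$ is the positive part of $w$.

Put $v_e=w_e$ for $e\in B$ and $v_e=-w_e$ for $e\in\bar B$. For a real $\theta$ different from $0$ and from all the $v_e$, define
$$P_\theta=\{e\in B:v_e>\theta\}\cup\{e\in\bar B:v_e<\theta\}.$$
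Then $|P_\theta|-r=|\{e\in B:v_e>\theta\}|-|\{e\in\bar B:v_e>\theta\}|$. Since $|B|=|\bar B|$, integration gives
$$\int_{-\infty}^{\infty}(|P_\theta|-r)\,d\theta=v(B)-v(\bar B)=w(N).\tag{3}$$
We bound the integrand by Lemma V.2, using one weight vector for the short exchanges and another for the long ones.

*Short exchanges.* For $e\in P_\theta$ let $d_e=|v_e-\theta|>0$. An exchange $S\subseteq P_\theta$ has equally many elements in $B$ and $\bar B$, so $w(S)=d(S)$. If $S$ is short, then (1) and Cauchy–Schwarz give
$$d(S)\le d(S)\sum_{e\in S}\frac{g_e}{d_e},\qquad\text{so}\qquad\sum_{e\in S}\frac{g_e}{d_e}\ge1 .$$
The elements with $d_e>2Lg_e$ contribute at most $1/2$ to this sum. Put $y^\theta_e=0$ for those elements, and $y^\theta_e=\min\{1,2g_e/d_e\}$ for the other elements of $P_\theta$. Then $y^\theta(S)\ge1$.

An element $e$ belongs to $P_\theta$ only for $\theta$ on one side of $v_e$. Therefore
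$$\int y^\theta(P_\theta)\,d\theta=\sum_e\int_0^{2Lg_e}\min\{1,2g_e/s\}\,ds=2(1+\ln L)\,g(N).$$

*Long exchanges.* If $\eta=0$ there are none, and we put $z^\theta=0$. Otherwise let $T_\theta=P_\theta\cap B$ for $\theta>0$, and $T_\theta=P_\theta\cap\bar B$ for $\theta<0$. Put $z^\theta=\frac2L\mathbf 1_{T_\theta}$. Half the elements of any exchange $S\subseteq P_\theta$ lie in $T_\theta$, so $z^\theta(S)\ge1$ when $S$ is long.

The set $T_\theta$ consists of the elements with $w_e>|\theta|$ in the chosen base. Thus $\int|T_\theta|\,d\theta=w^+(N)$. For both choices of $\eta$ we get
$$\Lambda\int z^\theta(P_\theta)\,d\theta=\eta\,w^+(N).$$

Now apply Lemma V.2 to $y^\theta+z^\theta$ and integrate. By (3), we obtain $w(N)\le K\,g(N)+\eta\,w^+(N)$. This contradicts (2). ∎

### B. The merge operation

Fix $\eta$ and $L$ as in Lemma V.3, and choose weights $\lambda^B$ for every split $B$. The merge is a continuous-time Markov chain on the splits. In contrast to **MergeBases**, it may move an element several times.

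> Algorithm **LosslessMerge**$(B_1,B_2,t)$, for $t<1/2$:
> &emsp;$R\leftarrow\emptyset$; $\;T\leftarrow-\frac12\ln(1-2t)$;
> &emsp;Until time $T$ do
> &emsp;&emsp;For each exchange $S$ of the split $B=B_1\triangle R$, at rate $\lambda^B_S$, let $R\leftarrow R\triangle S$;
> &emsp;Output $B_1\triangle R$ and $B_2\triangle R$.

*Proof of Theorem II.2:* Assume first that $t<1/2$. Fix $a$, and let $Z=a(R)$ at time $\tau$. Applying $S$ changes $Z$ by
$$\Delta_S=\sum_{e\in S}a_e(1-2\cdot\mathbf 1_R(e)).$$
By Lemma V.3, in every state,
$$\sum_S\lambda_S\Delta_S=a(N)-2Z+\xi\ \text{ with }\ |\xi|\le\eta\|a\|_1,\qquad\sum_S\lambda_S\Delta_S^2\le K\|a\|_2^2.\tag{4}$$

Put $\kappa(\tau)=e^{2(\tau-T)}$, so that $\int_0^T\kappa\,d\tau=t$. From (4) we have
$$\frac{d}{d\tau}\mathbf E[Z]=a(N)-2\mathbf E[Z]+\mathbf E[\xi],$$
and $Z=0$ at time $0$. Hence $|\mathbf E[Z]-t\,a(N)|\le\eta t\|a\|_1$ at time $T$. Taking $a=\mathbf 1_{\{e\}}$ shows that the merge is $\eta$-accurate.

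*Part 1.* Take $\eta=0$ and $L=2r$, so that $\xi=0$ and the merge is exact. Then
$$\frac d{d\tau}\mathbf{Var}[Z]=-4\,\mathbf{Var}[Z]+\mathbf E\Big[\sum_S\lambda_S\Delta_S^2\Big].$$
At time $T$ this gives
$$\mathbf{Var}[Z]\le K\|a\|_2^2\,\frac{1-e^{-4T}}4=K\,t(1-t)\|a\|_2^2 .$$

*Part 2.* Take $\eta=\delta/2$, so that $L=4\Lambda/\delta$. Let $a\in[-1,1]^N$ and $0\le\theta\le1/L$. Define
$$M=\exp\big(\theta\kappa(\tau)(Z-a(N)/2)\big),\qquad\varphi(\tau)=\mathbf E[M].$$
We have $|\theta\kappa\Delta_S|\le1$, and $e^u\le1+u+u^2$ for $|u|\le1$. Together with (4), $\kappa\le1$ and $\|a\|_2^2\le\|a\|_1$, this yields
$$\begin{aligned}\varphi'&=\mathbf E\Big[M\Big(\theta\kappa(2Z-a(N))+\sum_S\lambda_S(e^{\theta\kappa\Delta_S}-1)\Big)\Big]\\&\le\kappa\,(\theta\eta+\theta^2K)\|a\|_1\,\varphi .\end{aligned}$$
Since $\varphi(0)=\exp(-\theta e^{-2T}a(N)/2)$, integration gives at time $T$
$$\mathbf E\big[e^{\theta(Z-t\,a(N))}\big]=\frac{\varphi(T)}{\varphi(0)}\le\exp\big((\theta\eta+\theta^2K)\,t\|a\|_1\big).\tag{5}$$

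Choose $\theta=\eta/(2K)$, which is at most $1/L$ because $K\ge\Lambda$. For $\mu\ge t\|a\|_1$, Markov's inequality gives
$$\Pr[Z-t\,a(N)\ge2\eta\mu]\le e^{-\theta\eta\mu+\theta^2K\mu}=e^{-\delta^2\mu/(16K)}.$$
Replacing $a$ by $-a$ bounds the lower tail.

For $t=1/2$, take a subsequential limit of the distributions of $R$ as $T\to\infty$. There are finitely many exchanges, so the bounds on the mean and the variance, and inequality (5), pass to the limit. ∎

## VI. Remaining proofs

### A. The corollaries

*Proof of Corollary II.3:* Theorem II.2 gives $K_\delta(r)\le64\Lambda/\delta$, with the general value of $\Lambda$.

For the lower bound, take the largest $m$ with $2(4m)^m\le r$. Apply Theorem II.1 with $\mu=m/8$ and $\gamma=2$, and let $a=\mathbf 1_Q$. Every $\delta$-accurate lossless merge has $a(R)=0$ with probability at least $1/2$. So $2e^{-\delta^2\mu/K}\ge1/2$, which gives $K\ge\delta^2m/(8\ln4)$. ∎

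*Proof of Corollary III.1:* Take the set $N\setminus H$ of Lemma IV.2. We have $|H|\le n/m\le|N|/(2m)$. A nonempty exchange avoiding $H$ has at least $m$ elements in each base.

In a family of disjoint nonempty exchanges, at most $|H|\le n/m$ members meet $H$. Each of the others uses at least $m$ elements of $Q$, so there are at most $n/m$ of them. ∎

*Proof of Corollary III.2:* The upper bounds are Lemma V.3 with $\eta=1/2$.

For the lower bound, consider the nonempty exchanges of size at most $m/2$ in the matroid of Lemma IV.2. All of them meet $H$, so their total weight is at most $|H|\le n/m$. Each contains at most $m/4$ elements of $Q$. Hence the average element of $Q$ receives weight at most $1/4$. ∎

### B. Three spanning trees

*Proof of Theorem II.4:* The vertices are $0,1,\dots,n$. For $1\le i\le n$ we define three edges, treating parallel edges as distinct.

- The edge $s_i\in B_1$ joins $0$ and $i$.
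- The edge $p_i\in B_2$ joins $i-1$ and $i$.
- The edge $q_i\in B_3$ joins $i$ and $i+1$, where vertex $n+1$ means $0$.

Almost surely $B_j'\subseteq B_j\cup B_{j+1}$. So an edge of $B_j$ lies in $B_j'$ or in $B_{j-1}'$. In the second case we say that it *moves*.

The tree $B_1'$ contains at most $i$ of the edges $s_1,p_1,\dots,s_i,p_i$, since they lie on $i+1$ vertices. It contains $i$ of them in expectation, and hence exactly $i$ almost surely. So $B_1'$ contains exactly one of $s_i,p_i$ for each $i$. This means that $s_i$ moves if and only if $p_i$ moves.

The same argument for $B_3'$, on the vertex sets $\{0,i,\dots,n\}$, shows that $q_i$ moves if and only if $s_i$ moves.

For $i<n$, the edges $p_{i+1}$ and $q_i$ are parallel, and $B_2'$ contains one of them in expectation. So it contains exactly one, and $p_{i+1}$ moves if and only if $q_i$ moves.

These equivalences connect all $3n$ edges. Either all of them move or none does. ∎

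### C. The wheel

The description of the splits of a wheel used here appears in the work of Bérczi, Mátravölgyi and Schwarcz [3].

*Proof of Theorem II.5:* For $i\in\mathbb Z_n$, let $s_i$ be the spoke at rim vertex $i$, and let $u_i$ be the rim edge between $i$ and $i+1$. Let $a$ equal $(-1)^i$ on $s_i$ and zero on the rim. Let $b$ equal $(-1)^i$ on $u_i$ and zero on the spokes.

Given a split $B$, orient both trees toward the hub. Each rim vertex has one outgoing edge in each tree, and one of the two is its spoke. So it has exactly one outgoing rim edge, and the rim is a directed cycle. Thus either $B$ contains exactly one of $u_i,s_i$ for every $i$, or it contains exactly one of $u_i,s_{i+1}$ for every $i$. It follows that $|b(B)|=|a(B)|$.

The even spokes form a split together with the even rim edges, and also together with the odd rim edges. Let $y$ be the midpoint of these two splits, and put $x=\rho y+(1-\rho)\frac12\mathbf 1$. The point $\frac12\mathbf 1$ is the midpoint of any split and its complement, so $x$ is a convex combination of splits. It satisfies $\|x-\frac12\mathbf 1\|_\infty=\rho/2$, $a\cdot x=\rho n/2$ and $b\cdot x=0$.

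If $|b(B)|<\rho n/4$, then $|a(B)|<\rho n/4$, and so $|a(B)-a\cdot x|>\rho n/4$. ∎
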